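\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{ntn}{Notation}[section]
\newtheorem{lemma}[ntn]{Lemma}
\newtheorem{theorem}[ntn]{Theorem}
\newtheorem{remark}[ntn]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathit{OPT}}

\begin{document}

\title{A Short Proof of the PTAS for\\ Improvable Knapsack Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the improvable knapsack problem, a second budget can be spent on making
items lighter. Goerigk, Sabharwal, Sch\"obel and Sen found a PTAS for one
level of continuous improvement by first analyzing the structure of optimal
improvements.

We prove their theorem in half a page, without any such analysis. The same
proof covers several levels of continuous improvement, which they left open.
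We also show that linear programming can be avoided.
\end{abstract}

\section{Introduction}

We study a knapsack problem in which paying for an item lowers its weight, and
the sum of all payments is limited. An item may offer one or several levels of
improvement, and these may be bought either in full only (the discrete case) or
in arbitrary fractions (the continuous case).

The problem is due to Goerigk, Sabharwal, Sch\"obel and Sen
\cite{GSSS14,GSSS16}. Their main theorem \cite[Theorem~3.7]{GSSS16} gives a
polynomial-time approximation scheme (PTAS) for the single-level continuous
case. Its proof, the only one we know of, consists of six lemmas. These describe
the best improvements for a given packing, identify a ``fractional index'' $k$,
rewrite the problem as a family of programs P($k$) with one continuous variable
each, approximate these programs, and combine the results.

Let us recall the related work on packing with several budgets. The classical
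PTAS for the multi-dimensional knapsack problem guesses the most profitable
items and rounds down a vertex of the LP relaxation \cite{CHW76,FC84}. In
\cite{PR12}, it is extended to items with finitely many versions, and this is
the method that \cite{GSSS16} applies to P($k$). In \cite{GMY25}, a different
class of mixed-integer programs is treated. There, too, the problem is first
decomposed according to critical indices, so that few continuous variables
remain. Another approach discards some items to create slack in the budgets,
see \cite{GRSZ14,BKW26}.

{\bf Contributions and outlook.} We observe that the continuous variables do not
have to be eliminated before the method of \cite{CHW76,FC84} is used. For the
profitable items, we guess only that they are packed, and let the LP choose
their improvements. These may stay fractional, so they are neither guessed nor
rounded. The structural part of the earlier proof then disappears, and with it
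the restriction to one level; see Table~\ref{tab:steps}. The technique of
guessing and rounding is not ours. What is new is that it suffices by itself.

\begin{table}[htbp]
\centering
\begin{tabular}{l|c|c}
step & \cite{GSSS16} & Section~\ref{sec:lp}\\
\hline
formula for optimal improvements & Lemma 3.1 & not needed\\
fractional index & Lemma 3.2 & not needed\\
reformulation as P($k$) & Lemma 3.3 & not needed\\
at most two fractional items & Lemma 3.4 & Lemma~\ref{lem:vertex}\\
guessing and rounding & Lemma 3.5 & Theorem~\ref{thm:main}\\
combining the problems P($k$) & Lemma 3.6 & not needed\\
\hline
levels covered & one & any number
\end{tabular}
\caption{The earlier proof and the new one.}\label{tab:steps}
\end{table}

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:lp} contains the
whole proof. Everything after that is additional: an independent proof without
linear programming in Section~\ref{sec:nolp}, the discrete case in
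Section~\ref{sec:discrete}, and the limits of the theorem in
Section~\ref{sec:conclusion}.

\section{The Improvable Knapsack Problem}
\label{sec:model}

An instance consists of budgets $B,C\ge0$ and items $i\in[n]=\{1,\ldots,n\}$.
Item $i$ has a profit $p_i$ and $j(i)\ge0$ levels of improvement, with weights
and costs
\[
w_i^0\ge w_i^1\ge\ldots\ge w_i^{j(i)}\ge0,\qquad
0=c_i^0\le c_i^1\le\ldots\le c_i^{j(i)} .
\]
All numbers are rational, and hence integral after scaling. Nonnegativity of the
weights is used tacitly in \cite{GSSS16}; we show in
Section~\ref{sec:conclusion} that it cannot be dropped. Items of negative profit
can be deleted, so we assume
\[
p_1\ge p_2\ge\ldots\ge p_n\ge0 .
\]

Let $x_i$ indicate whether item $i$ is packed, and let $y_i^\ell$ be the extent
to which its level $\ell$ is bought. All variants of the problem share the
following relaxation:
\begin{align}
\text{(LP)}\qquad \max\ &\sum_{i=1}^n p_ix_i \nonumber\\
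\text{s.t. }&\sum_{i=1}^n\Bigl(w_i^0x_i
   -\sum_{\ell=1}^{j(i)}(w_i^{\ell-1}-w_i^\ell)\,y_i^\ell\Bigr)\le B
   \label{con:B}\\
&\sum_{i=1}^n\sum_{\ell=1}^{j(i)}(c_i^\ell-c_i^{\ell-1})\,y_i^\ell\le C
   \label{con:C}\\
&0\le y_i^{j(i)}\le\ldots\le y_i^1\le x_i\le1\qquad\forall i\in[n].
   \label{con:chain}
\end{align}

\begin{ntn}
\begin{itemize}
\item Requiring $x$ to be binary gives the continuous multi-level problem
(iK-cm). Its special case with all $j(i)\le1$ is the single-level problem
(iK-cs).
\item Requiring both $x$ and $y$ to be binary gives the discrete problem (iK-dm).
\item $\OPT$ is the optimal value of the problem under discussion.
\item An item is \emph{fractional} in $(x,y)$ if one of its variables lies
strictly between $0$ and $1$. To \emph{remove} an item is to set all its
variables to $0$.
\end{itemize}
\end{ntn}

By \eqref{con:chain}, item $i$ contributes at least $w_i^{j(i)}x_i\ge0$ to
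\eqref{con:B}, and its contribution to \eqref{con:C} is nonnegative as well.
Hence removing an item preserves \eqref{con:B}--\eqref{con:chain}.

\section{Continuous Improvements}

\subsection{A PTAS for Any Number of Levels}
\label{sec:lp}

We quote only one result, on which \cite{GSSS16} also relies: for a rational
linear program with bounded feasible region, one can find an optimal vertex, or
detect infeasibility, in polynomial time \cite{Sch86}.

The following lemma is of a standard kind. For (LP) itself, it is obtained in
\cite[Section~4.2]{GSSS16} by counting tight constraints, and used there for a
3-approximation in the discrete case.

\begin{lemma}\label{lem:vertex}
Fix any of the variables of (LP) to values in $\{0,1\}$. In every vertex of the
resulting polytope, at most two items are fractional.
\end{lemma}

\begin{proof}
Suppose that three items are fractional. For each of these items $i$, add one
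number $t_i$ to all of its variables that lie in $(0,1)$. This changes no fixed
variable, and it preserves \eqref{con:chain} if $t\in\R^3$ is small. Keeping the
left-hand sides of \eqref{con:B} and \eqref{con:C} unchanged amounts to two
homogeneous linear equations in three unknowns, which have arbitrarily small
solutions $t\ne0$. The shifts by $t$ and $-t$ give two distinct feasible points
whose midpoint is the vertex, a contradiction.
\end{proof}

Algorithm~\ref{alg:lp} guesses an initial segment of $x$ and leaves all of $y$
to the LP.

\begin{algorithm}[ht]
\caption{Guessing and rounding for (iK-cm)}\label{alg:lp}
\begin{algorithmic}[1]
\Require An instance of (iK-cm) and an integer $q\ge1$.
\ForAll{$k\in[n]$ and $a\in\{0,1\}^k$ with at most $q$ ones}
\State Fix $(x_1,\ldots,x_k)=a$ in (LP). If this is infeasible, skip the guess.
\State Compute an optimal vertex and remove its fractional items $i>k$.
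\EndFor
\State \Return the most profitable of the solutions obtained.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Problem (iK-cm), and in particular (iK-cs), admits a PTAS. More precisely, for
fixed $q$, Algorithm~\ref{alg:lp} finds in polynomial time a feasible solution
of profit at least $\OPT/(1+2/q)$. For $q=\lceil2/\eps\rceil$, this is at least
$(1-\eps)\OPT$.
\end{theorem}

\begin{proof}
The algorithm solves at most $n(n+1)^q$ linear programs. Every solution it
obtains satisfies \eqref{con:B}--\eqref{con:chain}, and its $x_i$ are binary:
by the guess for $i\le k$, and by the removal for $i>k$. So it is feasible.

Let $(x^*,y^*)$ be optimal. If $x^*$ has at most $q$ ones, the guess $k=n$,
$a=x^*$ yields profit $\OPT$. Otherwise, let $k$ be the position of the $q$-th
one in $x^*$, and let $z$ be the profit obtained for $a=(x_1^*,\ldots,x_k^*)$.
The LP for this guess contains $(x^*,y^*)$, so its value is at least $\OPT$. By
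Lemma~\ref{lem:vertex}, at most two items are removed, each of profit at most
$p_k$. The $q$ guessed items stay packed, each of profit at least $p_k$, so
$z\ge qp_k$. Therefore
\[
\OPT\le z+2p_k\le(1+2/q)\,z. \qedhere
\]
\end{proof}

\subsection{A PTAS without Linear Programming}
\label{sec:nolp}

For (iK-cs), one can also do without the LP solver. We combine the usual trimming
of a list of partial solutions \cite{IK75,Woe00} with the idea of discarding
items to gain slack \cite{GRSZ14}. The closest work is \cite{BKW26}, where this
is done for the multi-dimensional knapsack problem, with an LP argument to
produce the slack.

Assume $n\ge2$, and give every item with $j(i)=0$ a free improvement that saves
no weight. Call a set of items \emph{packable} if it is feasible for some choice
of $y$. This is tested by the greedy rule for the continuous knapsack problem
\cite{Dan57}: the most weight is saved by buying improvements in order of
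decreasing saving per cost, free ones first, until the budget is used up. The
rule leaves at most one item partly improved.

A \emph{selection} $A$ is a set of items, each marked as unimproved or fully
improved. Its total profit $p(A)$, weight $w(A)$ and cost $c(A)$ are integers in
$[0,M]$, where $M\ge2$ bounds the sum of all input numbers. Let $\rho=1+1/n^2$.
Two selections are \emph{similar} if, for each of the three totals, their values
are both zero or lie in the same interval $[\rho^h,\rho^{h+1})$ with
$h\in\mathbb{Z}$. There are $\mathcal{O}((n^2\log M)^3)$ similarity classes, so
Algorithm~\ref{alg:list} takes polynomial time for fixed $q$.

\begin{algorithm}[ht]
\caption{Guessing and trimming for (iK-cs)}\label{alg:list}
\begin{algorithmic}[1]
\Require An instance of (iK-cs) and an integer $q\ge3$.
\ForAll{$Q\subseteq[n]$ with $|Q|\le q+1$}
\State $L_Q\gets\{\emptyset\}$
\ForAll{$i\in[n]\setminus Q$}
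\State For each current $A\in L_Q$, add its two extensions by $i$ to $L_Q$.
\State Keep only one member of each similarity class occurring in $L_Q$.
\EndFor
\EndFor
\State \Return the best packable set $Q\cup A$ with $A\in L_Q$, improved greedily.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:list}
Let $\delta=1-1/n$. For every selection $R$ disjoint from $Q$, the final list
$L_Q$ contains an $A$ with $p(A)\ge\delta p(R)$, $\delta w(A)\le w(R)$ and
$\delta c(A)\le c(R)$.
\end{lemma}

\begin{proof}
By induction, after $m$ items some member of the list has all three totals within
a factor $\rho^m$ of those of $R$ restricted to these items. Indeed, treating the
next item as $R$ does adds the same nonnegative amounts on both sides, and passing
to a similar selection costs a factor $\rho$. Finally,
$\rho^n\le e^{1/n}\le1/\delta$.
\end{proof}

\begin{theorem}
Algorithm~\ref{alg:list} attains profit at least $(1-3/q)\OPT$, and thus gives a
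PTAS for (iK-cs).
\end{theorem}

\begin{proof}
Take an optimal set $S$ with greedy improvements. If $|S|\le q+1$, then
Lemma~\ref{lem:list} with $Q=S$ and $R=\emptyset$ shows that profit $\OPT$ is
attained. Otherwise $n>q$. Let $Q$ consist of the $q$ most profitable items of
$S$ and the partly improved item, if there is one. The rest of $S$ is a nonempty
selection $R$. Deleting from $R$ an item of largest weight and an item of largest
cost, both as marked and possibly the same, gives a selection $R'$ with
\[
w(R')\le\delta w(R),\qquad c(R')\le\delta c(R),\qquad
p(R')\ge p(R)-2\OPT/q .
\]
Lemma~\ref{lem:list}, applied to $R'$, yields $A\in L_Q$ with $w(A)\le w(R)$ and
$c(A)\le c(R)$. So $A$ can replace $R$ in the optimal solution, and $Q\cup A$ is
packable. Its profit is at least
$p(Q)+\delta p(R')\ge(1-1/n)(1-2/q)\OPT\ge(1-3/q)\OPT$.
\end{proof}

\section{Discrete Improvements}
\label{sec:discrete}

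One change adapts Algorithm~\ref{alg:lp} to (iK-dm). The result is not new, as it
is a special case of the multiple-choice scheme of \cite{PR12}. We include it to
show that the two cases need only one argument.

\begin{theorem}
For fixed $q\ge1$, a solution of (iK-dm) of profit at least $\OPT/(1+2/q)$ can be
found in polynomial time.
\end{theorem}

\begin{proof}
Along with $a$, guess the level of each item with $a_i=1$, and fix its variables
$y_i^\ell$ accordingly. This multiplies the number of guesses by at most
$(1+\max_i j(i))^q$. Now no item $i\le k$ is fractional, so all solutions
obtained are binary. The proof of Theorem~\ref{thm:main} applies with the levels
taken from $y^*$.
\end{proof}

\begin{remark}
The choices $q=1$ and $q=2$ give the polynomial-time ratios $3$ and $2$ of
\cite{GSSS16}, the latter without the assumption of a single level and unit
costs. We do not reprove the running times of the linear-time algorithms in that
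paper, or of its dynamic program, which is pseudo-polynomial in $C$.
\end{remark}

\section{Limits and Conclusion}
\label{sec:conclusion}

We obtained a PTAS for continuous and discrete improvements, with any number of
levels, by guessing and rounding in the natural relaxation. Two short reductions
show the limits of Theorem~\ref{thm:main}. In both, $t$ is the amount spent on
improvements.

\begin{itemize}
\item \emph{Problem (iK-cs) contains the two-dimensional knapsack problem.} Given
nonnegative integral sizes $(u_i,v_i)$ and capacities $(B,C)$, keep the profits
and set $c_i^1=v_i$, $w_i^1=u_i$ and $w_i^0=u_i+(B+1)v_i$. A set $S$ then weighs
\[
u(S)+(B+1)\bigl(v(S)-t\bigr),\qquad 0\le t\le\min\{v(S),C\}.
\]
It is therefore packable exactly if $u(S)\le B$ and $v(S)\le C$. The
two-dimensional knapsack problem has no FPTAS unless P${}={}$NP \cite{MC84}, so
the same holds for (iK-cs). Moreover, every proof of the theorem must give a PTAS
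for this special case, and Section~\ref{sec:lp} takes no more steps than the
classical proof for that case alone.

\item \emph{Negative weights must be excluded.} Given positive integers
$u_1,\ldots,u_m$ and $T$, set $B=0$ and $C=T$. Create one unimprovable item of
profit $1$ and weight $T$, and $m$ items of profit $0$ with $w_i^0=c_i^1=u_i$ and
$w_i^1=-u_i$. The first item together with a set $S$ of the others weighs
$T+u(S)-2t$, where $t\le\min\{u(S),T\}$. This can be made nonpositive exactly if
$u(S)=T$. With negative weights, it is thus NP-hard even to decide whether
$\OPT>0$.
\end{itemize}

We have not tried to optimize running times. It would be interesting to know
whether the smaller exponent achieved in \cite{BKW26} for the two-dimensional
knapsack problem carries over to continuous improvements.

\end{document}
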